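# Conditional typicality for cells of any size, with and without mixing

Claude

*Autonomous unpublished manuscript*

**Summary.** We sharpen the conditional typicality theorem of Maume-Deschamps [M]. Under the same summability assumption, the exponent becomes linear instead of quadratic in the probability of the conditioning cell. The semi-norm of the target cell enters only through a term that vanishes with this probability. For polynomial and geometric mixing rates, when the target cell has the larger semi-norm and the sample is long enough, no estimator improves the worst-case exponent by more than a constant factor.

We then replace mixing by a bound on an optimal stopping coefficient. Given this bound, we determine within a factor $e^2$ the largest possible probability that the estimator ever reaches the level $k/m$ after $m$ visits. We apply this to expanding and intermittent maps and to chains with complete connections.

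*Keywords:* conditional typicality, weak dependence, convex order, dynamical systems.

*AMS classification:* 60E15, 37A50, 62M09.

Conditional typicality asks how close an empirical conditional probability is to the true one when the conditioning event is rare. Csiszár [Cs] studied it for Markov chains in order to estimate their order. Maume-Deschamps [M], building on [DP], treated a class of weakly dependent processes that contains many dynamical systems. We look for the best form of that result and for the hypothesis it really needs.

Let $(X_j)_{j\ge0}$ take values in a measurable space $\Sigma$. Put $\mathcal M_i=\sigma(X_0,\dots,X_i)$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal M_i)$. Let $P,\tilde P$ be measurable sets such that, almost surely,
$$X_j\in P\ \Rightarrow\ X_{j-1}\in\tilde P .$$
In [M] they are cells of two consecutive partitions $\mathcal P_k$ and $\mathcal P_{k-1}$. Write
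$$v_j=\mathbf 1_{\tilde P}(X_{j-1}),\quad \xi_j=\mathbf 1_P(X_j),\quad N_n=\sum_{j=1}^n v_j,\quad A_n=\sum_{j=1}^n\xi_j,\quad F_n=N_n-A_n .$$
A time $j$ with $v_j=1$ is a *trial*. It is a *success* if $\xi_j=1$ and a *failure* otherwise. Set
$$\hat g_n=\frac{A_n}{N_n},\qquad p_n=\frac{\mathbb EN_n}{n},\qquad q_n=\frac{\mathbb EA_n}{\mathbb EN_n},$$
with $0/0=0$, and assume $p_n>0$. Up to one boundary term, these are the quantities of [M]. For a stationary process, $p_n=p=\mathbb P(X_0\in\tilde P)$ and $q_n=q=\mathbb P(X_1\in P\mid X_0\in\tilde P)$.

**Definition 1** ([M, Lemma 1.1.2]) For a space $\mathcal C$ of bounded functions with a semi-norm $C$, let
$$\Phi(k)=\sup\{\|\mathbb E_if(X_{i+k})-\mathbb Ef(X_{i+k})\|_\infty:\ i\ge0,\ f\in\mathcal C,\ C(f)\le1\}.$$

**Assumption 1** The sum $\Phi^*=\sum_{k\ge0}\Phi(k)$ is finite, and $\mathbf 1_P,\mathbf 1_{\tilde P}\in\mathcal C$. We write $\kappa=C(\mathbf 1_P)$ and $\tilde\kappa=C(\mathbf 1_{\tilde P})$.

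Under this assumption, Theorem 1.1.5 of [M] states that if $\varepsilon<1$ and $p_n\ge\max(\kappa,\tilde\kappa)\,n^{-\varepsilon/2}$, then
$$\mathbb P(|\hat g_n-q_n|>t)\le4e^{-Kt^2n^{1-\varepsilon}}+2e^{-Kn^{1-\varepsilon}}.\tag{1}$$
The exponent is of order $np_n^2t^2/\max(\kappa,\tilde\kappa)^2$. Later Bernstein inequalities for this class take the variance into account. They lose a power of $\ln n$ for geometric rates ([HS], [YS]) and a power of $n$ for polynomial rates ([BZ], [YS]).

Our first result has neither loss, and it separates the roles of the two cells. With $p^*=\sup_j\mathbb P(X_j\in\tilde P)$, put
$$D_R=\sum_{k\ge R}\Big[\min\big(1,\tilde\kappa\,\Phi(k-1)\big)+\min\big(p^*,\kappa\,\Phi(k)\big)\Big],\qquad D=D_1 .$$
Under Assumption 1 alone, Theorem 1.1.2 gives an exponent of order at least $np_nt^2/(1+D)$. Theorem 1.1.3 is a lower bound valid for every estimator. It matches for polynomial and geometric rates when $\kappa\ge\tilde\kappa$ and $n$ is large enough.

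Our second result uses neither mixing nor stationarity. It rests on the following coefficient.

**Definition 2** For $0<q<1$, let $S_n=A_n-qN_n$ and
$$\Lambda^\pm(q)=\sup_{i,\tau}\ \operatorname{ess\,sup}\ \mathbb E_i\big(\pm(S_\tau-S_i)\big),\qquad\Lambda=\max(\Lambda^+,\Lambda^-),$$
where $i\ge0$ and $\tau\ge i$ is a bounded stopping time.

For $L\ge0$ and integers $1\le k\le m$, put
$$a=\frac q{1+L},\qquad b=\frac{q+L}{1+L},\qquad \mathcal B_{q,L}(m,k)=\mathbb P\big(\mathrm{Bin}(k,b)+\mathrm{Bin}(m-k,a)\ge k\big),$$
the two binomial variables being independent. Theorem 1.2.4 shows that
$$\mathcal B_{q,L}(m,k)\le\sup\mathbb P\big(\exists n:\ N_n\ge m,\ \hat g_n\ge k/m\big)\le e^2\,\mathcal B_{q,L}(m,k),$$
where the supremum is over all processes with $\Lambda^+(q)\le L$. The size of $\tilde P$ plays no role.

Two consequences follow. Finiteness of $\Lambda^+(s)$ for all $s\in(q,1)$ is necessary and sufficient for exponential upper deviation bounds that are uniform in the past. For stationary processes under Assumption 1, cells with bounded semi-norms and no short returns have asymptotically the exponent of independent trials.

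The reduction to a two-state chain has a precedent in León and Perron [LP], who obtain the optimal exponent for sums along reversible Markov chains. Tail comparisons up to an absolute constant were proved for martingales by Bentkus [Be], and we use his passage from convex functions to tails. Martingale bounds such as those of [O] and [St] compare $A_n$ with its random compensator rather than with $qN_n$. The self-normalized bounds of [BA] require independent regeneration cycles.

Section 1.1 treats a fixed sample length under Assumption 1, and Section 1.2 treats general processes. Dynamical systems and chains with complete connections are considered in Sections 1.3 and 1.4.

## 1.1 Conditional typicality via a two-scale exponential inequality

We start from Gordin's martingale decomposition [Go], used for Hoeffding bounds in [GO]. The additional observation is that a success requires a trial, so the regularity of $P$ is needed only at large lags.

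**Lemma 1.1.1** *Let Assumption 1 hold, let $r\in[0,1]$ and put $y_j=\xi_j-rv_j$. For $i\ge0$ and $k\ge1$,*
$$|\mathbb E_iy_{i+k}-\mathbb Ey_{i+k}|\le\min(1,\tilde\kappa\Phi(k-1))+\min(p^*,\kappa\Phi(k)).$$
*Hence $H_i=\sum_{k\ge1}(\mathbb E_iy_{i+k}-\mathbb Ey_{i+k})$ satisfies $|H_i|\le D$ and*
$$\mathbb E_{j-1}(y_j+H_j)=H_{j-1}+\mathbb Ey_j .$$

*Proof.* Let $j=i+k$ and $\eta=\min(1,\tilde\kappa\Phi(k-1))$. Definition 1 gives $|\mathbb E_iv_j-\mathbb Ev_j|\le\eta$ and $|\mathbb E_iy_j-\mathbb Ey_j|\le\eta+\kappa\Phi(k)$. Since $-rv_j\le y_j\le(1-r)v_j$, we also have
$$\mathbb E_iy_j-\mathbb Ey_j\le(1-r)(\mathbb Ev_j+\eta)+r\,\mathbb Ev_j\le\eta+p^* .$$
The opposite difference is bounded in the same way. The last identity is the tower property. ∎

**Theorem 1.1.2** *Let the process, stationary or not, satisfy Assumption 1. For all $n$ with $p_n>0$ and all $t>0$,*
$$\mathbb P(|\hat g_n-q_n|\ge t)\le\frac52\exp\left(-\frac{np_n\,t^2}{16\,(1+2D)\,\big(q_n(1-q_n)+t\big)}\right).$$

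*Proof.* Exchanging successes and failures replaces $\xi_j-rv_j$ by $-(\xi_j-(1-r)v_j)$, which Lemma 1.1.1 also covers. So it suffices to bound the upper deviation, with the factor $5/4$.

Write $q=q_n$, $\nu=np_n$ and $s=q+t$. We may assume $s\le1$. Put
$$r=q+\frac t2,\qquad L=2D,\qquad\sigma=q(1-q)+t,\qquad c=\frac t{4(1+L)\sigma}.$$
Then $c(1+L)\le1/4$ and $r(1-q)\le\sigma$. With the notation of the lemma, let $h_j=D+H_j\in[0,L]$ and $e_j=\mathbb Ey_j$. Define
$$x=1+\frac{c(1-r)}{1+cL},\qquad w=1-cr,\qquad W_j=x^{A_j}w^{F_j}(1+ch_j).$$

For $h\in[0,L]$ we have $x(1+ch)\le1+ch+c(1-r)$ and $w(1+ch)\le1+ch-cr$. Thus
$$W_j\le x^{A_{j-1}}w^{F_{j-1}}(1+ch_j+cy_j),$$
and therefore
$$\mathbb E_{j-1}W_j\le W_{j-1}\Big(1+\frac{ce_j}{1+ch_{j-1}}\Big)\le W_{j-1}\exp(ce_j+c^2Le_j^-).$$
Here $\sum_{j\le n}e_j=-\nu t/2$. Also $e_j^-\le r\,\mathbb E(v_j-\xi_j)$, so $\sum_{j\le n}e_j^-\le r(1-q)\nu\le\sigma\nu$. As $W_0\le5/4$ and $cL\sigma\le t/4$, we get
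$$\mathbb EW_n\le\tfrac54e^{-c\nu t/4}.$$

Next, the inequality $\ln z\ge1-1/z$ gives
$$s\ln x+(1-s)\ln w\ge\frac{sc(1-r)}{1+cL+c(1-r)}-\frac{(1-s)cr}{1-cr}.$$
The right side is nonnegative exactly when $s-r\ge c\,[r(1-r)+Lr(1-s)]$. This holds because the last expression is at most $c(1+L)\sigma=t/4$. Hence $W_n\ge1$ on $\{A_n\ge sN_n\}$, an event that contains $\{\hat g_n\ge s\}$. Markov's inequality concludes the proof. ∎

**Remark 1** Let $\bar\kappa=\max(\kappa,\tilde\kappa)$. Unless all $\xi_j$ and $v_j$ are deterministic, $\bar\kappa\Phi(0)\ge1/2$, so $1+2D\le6\bar\kappa\Phi^*$. Under the size condition of (1), and for $t\le1$, the theorem gives the bound
$$\tfrac52\exp\big(-t^2n^{1-\varepsilon/2}/(120\,\Phi^*)\big),$$
which is useful for every $\varepsilon<2$. For intervals and $\mathcal C=BV$, consistency thus holds when $np_n\to\infty$, whereas (1) needs $np_n^2\to\infty$.

For a stationary process with geometric $\Phi$,
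$$D=O\big(\ln(2+\tilde\kappa)+p\ln(2+\kappa/p)\big).$$
So $\kappa$ may be as large as $e^{1/p}$ without changing the order of the exponent.

We now show that both terms of $D$ are needed.

**Theorem 1.1.3** *Let $(\phi_k)_{k\ge0}$ be nonincreasing and summable, let $0<p<1$, and let $\kappa\ge\tilde\kappa$ with $\tilde\kappa\phi_1\ge1$. Put*
$$\ell_1=\#\{k\ge1:\tilde\kappa\phi_k\ge1\},\qquad\ell_2=\#\{k\ge1:\kappa\phi_k\ge p\}.$$
*For $n\ge\ell_2$ and $0<t<1/4$, there are two stationary processes with these values of $p,\kappa,\tilde\kappa$ and with $\Phi\le\phi$ such that every estimator $\hat q(X_0,\dots,X_n)$ satisfies, for one of them,*
$$\mathbb P(|\hat q-q|\ge t)\ge\frac14\exp\Big(-\frac{48\,np\,t^2}{\max(\ell_1,p\ell_2)}\Big).$$

*Proof.* Take $X_j=(\epsilon_j,\epsilon_{j-1}\zeta_{j-1})\in\{0,1\}^2$, with $\tilde P=\{x_1=1\}$ and $P=\{x_2=1\}$. Let $\mathcal C$ consist of the functions $c_0+c_1\mathbf 1_P+c_2\mathbf 1_{\tilde P}$, with semi-norm $\kappa|c_1|+\tilde\kappa|c_2|$. The $\epsilon_j$ are Bernoulli($p$) and the $\zeta_j$ are Bernoulli($q$), where $q=1/2$ or $q=1/2+2t$. We cut $\mathbb Z$ into blocks of equal length with a uniform random phase. All draws below are independent.

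If $\ell_1\ge p\ell_2$, use blocks of length $\ell_1$ and draw one pair $(\epsilon,\zeta)$ per block. For $k\le\ell_1$, the bound $\Phi(k)\le\phi_k$ holds because $\kappa\phi_k\ge\tilde\kappa\phi_k\ge1$. For $k>\ell_1$, $\Phi(k)=0$.

If $\ell_1<p\ell_2$, take the $\epsilon_j$ independent, use blocks of length $\ell_2$ and draw one $\zeta$ per block. The lags $k\le1$ are handled as before. For $k\ge2$ we have $\mathbb E_i\epsilon_{i+k}=p$ and
$$|\mathbb E_i\mathbf 1_P(X_{i+k})-pq|=p\,|\mathbb E_i\zeta_{i+k-1}-q|\le p\,\mathbf 1_{k\le\ell_2}\le\kappa\phi_k .$$

Given the phase and $(\epsilon_j)$, the sample reveals some of the block values of $\zeta$. Their expected number is at most $3np/\ell_1$ in the first case and $3n/\ell_2$ in the second. Each contributes at most $16t^2$ to the Kullback divergence of the law with $q=1/2+2t$ from the law with $q=1/2$. This divergence is therefore at most $\mathcal K=48npt^2/\max(\ell_1,p\ell_2)$.

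The Bretagnolle–Huber inequality [Ts, Lemma 2.6] states that the two laws then satisfy $\mathbb P(E)+\mathbb P'(E^c)\ge e^{-\mathcal K}/2$ for every event $E$. The two events $\{|\hat q-q|<t\}$ are disjoint, and the result follows. ∎

**Remark 2** Suppose $\sum_{k\ge j}\phi_k\le Kj\phi_j$ for all $j\ge1$. This holds for geometric rates and for $\phi_k\asymp k^{-\gamma}$ with $\gamma>1$. Splitting the two sums in $D$ at $\ell_1$ and $\ell_2$ gives
$$1+2D\le(7+8K)\max(\ell_1,p\ell_2).$$
In the range of Theorem 1.1.3, and in the worst case over $q$, the two exponents then agree up to a factor depending only on $K$.

## 1.2 Conditional typicality without mixing

Until Theorem 1.2.8, we use only that $\xi_j\le v_j$ are indicators adapted to a filtration. Fix $0<q<1$ and $L\ge0$.

For $j\ge0$, let $Z_j$ be the number of successes preceded by at most $j$ failures. Let $\rho_0,\rho_1,\dots$ be independent nonnegative integer variables with
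$$\mathbb P(\rho_0\ge i)=b^i,\qquad\mathbb P(\rho_j\ge i)=ab^{i-1}\qquad(i,j\ge1),$$
and put $Z_j^*=\rho_0+\dots+\rho_j$. This is the sequence $(Z_j)$ for trials that succeed with probability $a$ after a failure, and with probability $b$ at the start or after a success.

The main step compares the whole paths $(Z_j)$ and $(Z_j^*)$.

**Proposition 1.2.1** *Assume $\Lambda^+(q)\le L$. If $\Psi:\mathbb R^{d+1}\to[0,\infty)$ is Lipschitz, convex and nondecreasing in each variable, then*
$$\mathbb E\Psi(Z_0,\dots,Z_d)\le\mathbb E\Psi(Z_0^*,\dots,Z_d^*).$$

*Proof.* Put $y_j=\xi_j-qv_j$. We first construct the Snell envelope. Let $h_n^n=0$ and, for $i<n$,
$$h_i^n=\big(\mathbb E_i(y_{i+1}+h^n_{i+1})\big)^+ .$$
Backward induction gives $h_i^n=\mathbb E_i(S_\tau-S_i)$ with $\tau=\min\{j\ge i:h_j^n=0\}$. So $h_i^n\le L$. It also shows that $h_i^n$ increases with $n$. The limit satisfies
$$0\le h_i\le L,\qquad\mathbb E_i(y_{i+1}+h_{i+1})\le h_i .\tag{2}$$

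Let $\mathbf e_j\in\mathbb R^{d+1}$ have ones in the coordinates $j,\dots,d$ and zeros elsewhere, with $\mathbf e_j=0$ for $j>d$. On Lipschitz functions define the commuting operators
$$\mathsf T_jf(z)=f(z+\mathbf e_j),\qquad\Delta_j=(1-b)\sum_{i\ge1}b^{i-1}\mathsf T_j^i-\mathrm I .$$
Summing the geometric series gives
$$(\mathrm I-b\mathsf T_j)\Delta_j=\mathsf T_j-\mathrm I.\tag{3}$$
If $f$ is convex and nondecreasing, so is the average of translates $(\mathrm I+a\Delta_j)f$. Moreover
$$\Delta_jf\ge\Delta_{j+1}f\ge0,\qquad(\mathsf T_j-\mathrm I)\Delta_jf\ge0,\qquad\Delta_j^2f\ge0.\tag{4}$$
The first inequalities come from $\mathbf e_j\ge\mathbf e_{j+1}\ge0$. The other two come from convexity in the direction $\mathbf e_j$.

Put $\theta=1/(1+L)$ and, for real $h$,
$$\Psi_j=\prod_{i>j}(\mathrm I+a\Delta_i)\,\Psi,\qquad U_j(z,h)=\Psi_j(z)+\theta(q+h)\,\Delta_j\Psi_j(z).$$
The function $U_j$ is affine and nondecreasing in $h$. We claim that for $0\le h\le L$,
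$$U_j(z+\mathbf e_j,h)\le U_j(z,h+1-q),\qquad U_{j+1}(z,h)\le U_j(z,h-q).\tag{5}$$

In the first inequality, by (3) and (4), the right side minus the left side is
$$\big[\mathrm I-\mathsf T_j+\theta(1+h)\Delta_j-\theta(q+h)\mathsf T_j\Delta_j\big]\Psi_j=\theta(L-h)(\mathsf T_j-\mathrm I)\Delta_j\Psi_j\ge0 .$$
In the second, $a=\theta q$ shows that the left side is $\Psi_j+\theta h\Delta_{j+1}\Psi_{j+1}$, while the right side is $\Psi_j+\theta h\Delta_j\Psi_j$. By (4),
$$\Delta_j\Psi_j\ge\Delta_{j+1}\Psi_j=\Delta_{j+1}\Psi_{j+1}+a\Delta_{j+1}^2\Psi_{j+1}\ge\Delta_{j+1}\Psi_{j+1}.$$
This proves (5).

Let $Z(n)$ be the vector $(Z_0,\dots,Z_d)$ in which only successes up to time $n$ are counted. A success preceded by $j$ failures adds $\mathbf e_j$ to it. Whether time $n$ is a success, a failure or not a trial, (5) therefore gives
$$U_{F_n}(Z(n),h_n)\le U_{F_{n-1}}(Z(n-1),\,y_n+h_n).$$
By (2), the left side, which is bounded for each $n$, is a supermartingale. It dominates $\Psi(Z(n))$. Hence
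$$\mathbb E\Psi(Z(n))\le U_0(0,L)=(\mathrm I+b\Delta_0)\prod_{i\ge1}(\mathrm I+a\Delta_i)\Psi(0)=\mathbb E\Psi(Z_0^*,\dots,Z_d^*).$$
We conclude by monotone convergence. The choice $\Psi(z)=z_d^+$ shows that the $Z_j$ are finite. ∎

The next lemma combines the argument of [Be] with Doob's inequality.

**Lemma 1.2.2** *Assume $\Lambda^+(q)\le L$. Let $l\ge0$ and $\beta>0$, and suppose that $\mathbb P(Z_l^*\ge x)\le Ke^{-\beta x}$ for all real $x$. Then $\mathbb P(Z_l\ge x)\le eKe^{-\beta x}$. If $l\ge1$, then also*
$$\mathbb P(\exists j\ge l:\ lZ_j/j\ge x)\le e^2Ke^{-\beta x}.$$

*Proof.* Let $\psi_x(z)=(1+\beta(z-x))^+$, so that $\psi_x(z)\ge\mathbf 1_{z\ge x}$. If a variable $Y$ satisfies $\mathbb P(Y\ge z)\le K'e^{-\beta z}$ for all $z$, then
$$\mathbb E\psi_x(Y)=\beta\int_{x-1/\beta}^\infty\mathbb P(Y\ge z)\,dz\le eK'e^{-\beta x}.\tag{6}$$
With Proposition 1.2.1, this gives the first bound.

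Let $d\ge l\ge1$ and $M^*=\max_{l\le j\le d}lZ_j^*/j$. By exchangeability, the variables
$$\rho_0+\frac lj(\rho_1+\dots+\rho_j),\qquad j=d,d-1,\dots,l,$$
form a martingale in this order. They dominate $lZ_j^*/j$, and the last one is $Z_l^*$. Doob's inequality and (6) give, for all $x$,
$$\mathbb P(M^*\ge x)\le\mathbb E\psi_x(Z_l^*)\le eKe^{-\beta x}.$$
Apply Proposition 1.2.1 to $\Psi(z)=\psi_x(\max_{l\le j\le d}lz_j/j)$, use (6) for $M^*$, and let $d\to\infty$. ∎

We also need a discrete increasing failure rate property, of the kind known for shock models [EMP].

**Lemma 1.2.3** *Let $\Theta(i)=\mathbb P(Z_l^*\ge i)$. For $i\ge0$,*
$$\Theta(i)=\mathbb P\big(\mathrm{Bin}(i,b)+\mathrm{Bin}(l,a)\ge i\big).$$
*The ratio $\Theta(i+1)/\Theta(i)$ is nonincreasing on $\mathbb Z$, and lies in $(0,1)$ for $i\ge0$.*

*Proof.* Let $Y\sim\mathrm{Bin}(l,a)$ count the nonzero terms among $\rho_1,\dots,\rho_l$. Then $Z_l^*+1$ is a sum of $Y+1$ independent geometric variables. It has the law of the time of the $(Y+1)$-th tail in independent tosses of a coin with heads probability $b$. If $V_i$ counts the tails in the first $i$ tosses, then $\Theta(i)=\mathbb P(V_i\le Y)$, which is the stated formula.

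It follows that $\Theta(i)-\Theta(i+1)=(1-b)\mathbb P(V_i=Y)$, so
$$1-\frac{\Theta(i+1)}{\Theta(i)}=(1-b)\sum_{j=0}^l\pi_i(j)\,\frac{\mathbb P(Y=j)}{\mathbb P(Y\ge j)},\qquad\pi_i(j)=\mathbb P(V_i=j\mid V_i\le Y).$$
The fraction in the sum increases with $j$, because the binomial law is log-concave. On the support of $\pi_{i+1}$, the ratio $\pi_i(j)/\pi_{i+1}(j)$ is proportional to $i+1-j$. Hence $\pi_{i+1}$ stochastically dominates $\pi_i$. The right side is therefore nondecreasing in $i\ge0$, and it lies in $(0,1)$. For $i<0$ the left side is $0$. ∎

**Theorem 1.2.4** *Let $0<q<1$, $L\ge0$ and $1\le k\le m$. Every process with $\Lambda^+(q)\le L$ satisfies*
$$\mathbb P\big(\exists n:\ N_n\ge m,\ \hat g_n\ge k/m\big)\le e^2\,\mathcal B_{q,L}(m,k).$$
*Conversely, for every $\eta>0$ there is a stationary, irreducible, aperiodic finite Markov chain, with conditional probability $q$ and $\Lambda(q)\le L$, for which this probability is at least $(1-\eta)\mathcal B_{q,L}(m,k)$.*

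Lower deviations are covered by exchanging successes and failures, which replaces $\Lambda^+$ by $\Lambda^-$.

*Proof.* Let $l=m-k$ and $e^{-\beta}=\Theta(k+1)/\Theta(k)$. By Lemma 1.2.3, for all real $x$,
$$\mathbb P(Z_l^*\ge x)=\Theta(\lceil x\rceil)\le\mathcal B_{q,L}(m,k)\,e^{-\beta(x-k)} .$$
Suppose that $N_n\ge m$ and $\hat g_n\ge k/m$, and let $j=F_n$. Then $Z_j\ge A_n\ge k$ and $lA_n\ge kj$. If $j\le l$, we get $Z_l\ge k$. If $j>l$, then $l\ge1$ and $lZ_j/j\ge k$. Lemma 1.2.2 with $x=k$ gives the upper bound.

For the converse, take $X_j=(\zeta_j,\epsilon_j,\epsilon_{j-1})\in\{0,1\}^3$ with the following transitions, where $0<\delta<1$.

- If $\epsilon_{j-1}=0$, then $\zeta_j=\zeta_{j-1}$.
- If $\epsilon_{j-1}=1$, then $\zeta_j=1$ with probability $(q+L\zeta_{j-1})/(1+L)$.
- Next, $\epsilon_j=1$ with probability $1/2$ if $\zeta_j=0$, and with probability $\delta$ if $\zeta_j=1$.

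Let $\tilde P=\{x_2=1\}$ and $P=\{x_1=x_3=1\}$. Then $S_n+L\zeta_n$ is a martingale. So $\Lambda(q)\le L$, and the stationary conditional probability is $q$.

Under the stationary law, the odds of $\zeta_0=1$ are $a/(2\delta(1-b))$, which tends to infinity as $\delta\to0$. Given $\zeta_0=1$, the sequence $(Z_j)$ has the law of $(Z_j^*)$. The first $m$ trials then contain at least $k$ successes with probability $\Theta(k)=\mathcal B_{q,L}(m,k)$. ∎

Write $\mathrm{kl}(s,q)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}$ for the exponent of independent trials.

**Corollary 1.2.5** *If $\Lambda^+(q)\le L$, $q<s<1$ and $m\ge1$, then*
$$\mathbb P(\exists n:\ N_n\ge m,\ \hat g_n\ge s)\le11\exp\left(-m\max\left\{\frac{(s-q)^2}{1+L},\ \Big(1-\frac L{2q(1-q)}\Big)\mathrm{kl}(s,q)\right\}\right).$$
*In particular, if $\Lambda(q)\le L$ and $t>0$,*
$$\mathbb P(\exists n:\ N_n\ge m,\ |\hat g_n-q|\ge t)\le22\,e^{-mt^2/(1+L)}.\tag{7}$$

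*Proof.* For $z>0$, put $e^\lambda=1+(1+L)z$ and
$$u=b+(1-b)e^{-\lambda}=1-\frac{(1-q)z}{1+(1+L)z},\qquad w=1-a+ae^\lambda=1+qz .$$
Lemma 1.2.3 and Chernoff's bound give $\mathbb P(Z_j^*\ge x)\le u^xw^j$ for all real $x$.

Let $l=\lfloor(1-s)m\rfloor$. On the event considered, either $Z_l\ge sm$, or $Z_j/j\ge s/(1-s)$ for some $j\ge l+1$. Put $I=-\ln(u^sw^{1-s})$. If $I\ge0$, Lemma 1.2.2 bounds the probability by
$$e\cdot e^{-mI}+e^2e^{-(l+1)I/(1-s)}\le11e^{-mI}.$$
The last bound is trivial if $I<0$.

Choose first $e^{2\lambda}=s(1-q)/(q(1-s))$. From $\ln x\le x-1$ and the Cauchy–Schwarz inequality,
$$I\ge\frac{\big(\sqrt{s(1-q)}-\sqrt{q(1-s)}\big)^2}{1+L}\ge\frac{(s-q)^2}{1+L}.$$
Choose next $z=(s-q)/(q(1-s))$. Then $w=(1-q)/(1-s)$ and
$$\frac{su}q-1=\frac{(1-q)Lz^2}{(1+qz)(1+(1+L)z)}\le\frac{L(s-q)^2}{sq(1-q)} .$$
Hence $I\ge\mathrm{kl}(s,q)-L(s-q)^2/(q(1-q))$. Pinsker's inequality $\mathrm{kl}(s,q)\ge2(s-q)^2$ gives the second exponent.

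Inequality (7) follows by symmetry, the endpoint $s=1$ being obtained as a limit. ∎

**Corollary 1.2.6** *Consider countably many pairs $(P_i,\tilde P_i)$, with levels $q^{(i)}\in(0,1)$ and coefficients $\Lambda(q^{(i)})\le L_i$. Let $\delta_i>0$. With probability at least $1-\sum_i\delta_i$, for all $i$ and all $n$ such that $N=N_n(\tilde P_i)\ge1$,*
$$|\hat g_n(P_i)-q^{(i)}|^2\le\frac{2(1+L_i)}N\,\ln\frac{37(1+\log_2N)^2}{\delta_i}.$$

*Proof.* Apply (7) with $m=2^j$ and $t^2=2^{-j}(1+L_i)\ln(37(j+1)^2/\delta_i)$. Sum over $i$ and $j\ge0$, using $22\pi^2/6<37$. Then take $j$ with $2^j\le N<2^{j+1}$. ∎

Suppose the $L_i$ are bounded and $\mathcal P_k$ has at most $\ell^k$ cells. Taking $\delta_i=\delta(2\ell)^{-k}$ at level $k$ gives an error $O\big(\sqrt{(k+\ln\ln(3N))/N}\big)$ for all visited cells at once. This is the order obtained for Markov chains in [Cs].

The next result shows that the coefficient $\Lambda^+$ cannot be avoided.

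**Corollary 1.2.7** *The following are equivalent.*

1. *$\Lambda^+(s)<\infty$ for every $s\in(q,1)$.*
2. *For every $s\in(q,1)$ there are $K,c>0$ such that, almost surely, for all $i\ge0$ and $m\ge1$,*
$$\mathbb P\big(\exists n\ge i:\ N_n-N_i=m,\ A_n-A_i\ge sm\ \big|\ \mathcal M_i\big)\le Ke^{-cm}.$$

*Proof.* Starting the process at time $i$ and conditioning on an event of $\mathcal M_i$ does not increase $\Lambda^+$. So 1 implies 2, by Corollary 1.2.5 with $(q+s)/2$ in place of $q$.

Conversely, let $E_m$ be the event in 2. For every $n\ge i$,
$$A_n-A_i-s(N_n-N_i)\le\sum_{m\ge1}m\mathbf 1_{E_m}.$$
Hence $\Lambda^+(s)\le K\sum_mme^{-cm}$. ∎

We now return to the processes of [M].

**Theorem 1.2.8** *Let the process be stationary and satisfy Assumption 1, with $p>0$ and $0<q<1$. Then $\Lambda(q)\le2D$.*

*Suppose moreover that any two visits to $\tilde P$ are almost surely at least $R$ steps apart. Let $\hat g_n'$ be the proportion of successes up to time $n$ when the first trial is discarded. For $q<s<1$ and $m\ge1$,*
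$$\mathbb P(\exists n:\ N_n>m,\ \hat g'_n\ge s)\le11\exp\left(-m\Big(1-\frac{D_R}{q(1-q)}\Big)\mathrm{kl}(s,q)\right).$$

Since $D_R\le(\kappa+\tilde\kappa)\sum_{k\ge R-1}\Phi(k)$, the factor in front of $\mathrm{kl}$ tends to $1$ as $R\to\infty$, provided $\kappa$, $\tilde\kappa$ and $1/(q(1-q))$ stay bounded. This is uniform in $m$ and $s$.

*Proof.* Take $r=q$ in Lemma 1.1.1. Then $\mathbb Ey_j=0$, so $S+H$ is a martingale. Optional stopping gives $\Lambda(q)\le2D$.

The covariances of $(v_j)$ are summable, so $N_n/n\to p$ in $L^2$. The trial times $\tau_1<\tau_2<\cdots$ are therefore finite. The martingale $S+H$ is bounded up to each $\tau_j$, so $(S_{\tau_j}+H_{\tau_j})_{j\ge1}$ is a martingale.

On $\{v_i=1\}$ we have $y_{i+k}=0$ for $1\le k<R$, and Lemma 1.1.1 gives $|H_i|\le D_R$. Thus the trials $\tau_2,\tau_3,\dots$, with the filtration $(\mathcal M_{\tau_j})_{j\ge1}$, have coefficient at most $2D_R$. Apply Corollary 1.2.5. ∎

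## 1.3 Application to dynamical systems

Let $T$ preserve a probability measure $\mu$ on a Polish space $\Sigma$. Its transfer operator is defined by $\int\mathcal L\psi\cdot\varphi\,d\mu=\int\psi\cdot\varphi\circ T\,d\mu$. Take $P=J\cap T^{-1}\tilde P$ for a measurable set $J$, and assume $q=\mu(P)/\mu(\tilde P)\in(0,1)$.

As in [BGR] and [M], we reverse time. Let $(X_j)$ be the stationary process for which $(X_0,\dots,X_n)$ has the law of $(T^nx,\dots,x)$. Then $\mathbb E_{j-1}\psi(X_j)=\mathcal L\psi(X_{j-1})$, and $(A_n,N_n)$ has the law of
$$\Big(\sum_{j=0}^{n-1}\mathbf 1_P(T^jx),\ \sum_{j=1}^n\mathbf 1_{\tilde P}(T^jx)\Big).$$
Theorems 1.1.2 and 1.2.4 and Corollary 1.2.5 thus apply to the orbit counts for each fixed $n$. Uniformity in $n$ refers to the reversed process only.

The coefficient $\Lambda$ can be bounded after inducing. For $E\supset\tilde P$, let $\mathcal Q\psi=\mathbf 1_{E^c}\mathcal L\psi$. The transfer operator of the first return map to $E$ is
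$$\mathcal L_E=\mathbf 1_E\sum_{j\ge0}\mathcal L\mathcal Q^j,$$
acting on functions that vanish outside $E$.

**Proposition 1.3.1** *Let $g_J=\mathcal L\mathbf 1_J$ and $f=\mathbf 1_{\tilde P}(g_J-q)$. For every measurable $E\supset\tilde P$,*
$$\Lambda(q)\le2\sum_{j\ge0}\|\mathcal L_E^jf\|_\infty .$$

*Proof.* Assume the sum is finite. Put $H_E=\sum_j\mathcal L_E^jf$ and $H=\sum_j\mathcal Q^jH_E$. Since $\mathbf 1_E=1-\mathcal Q1$, we have $\sum_j\mathcal Q^j\mathbf 1_E\le1$. Hence $\|H\|_\infty\le\|H_E\|_\infty$.

Outside $E$ we have $H=\mathcal LH$ and $f=0$. On $E$ we have $\mathcal LH=\mathcal L_EH_E=H-f$. So $H=f+\mathcal LH$ almost everywhere. As $\mathbb E_{j-1}(\xi_j-qv_j)=f(X_{j-1})$, the sequence $S_n+H(X_n)$ is a martingale, and optional stopping gives the bound. ∎

### 1.3.1 Expanding and intermittent maps of the interval

Let $E$ be an interval. Suppose that for some $K>0$ and $\vartheta<1$, every $\psi\in BV(E)$ with $\int_E\psi\,d\mu=0$ satisfies
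$$\|\mathcal L_E^j\psi\|_\infty\le K\vartheta^j\Big(\|\psi\|_\infty+\bigvee\psi\Big).\tag{8}$$

**Corollary 1.3.2** *Under (8), for every interval $\tilde P\subset E$,*
$$\Lambda(q)\le\frac{8K}{1-\vartheta}\bigvee_{\tilde P}g_J .$$

*Proof.* The number $q$ is the mean of $g_J$ on $\tilde P$. So $f$ has mean zero, $\|f\|_\infty\le\bigvee_{\tilde P}g_J$ and $\bigvee f\le3\bigvee_{\tilde P}g_J$. Apply Proposition 1.3.1. ∎

*Expanding maps.* For the piecewise expanding maps of [M, Assumption 2], inequality (8) with $E=[0,1]$ is the dual form of [M, Theorem 1.2.3]. For each of the finitely many branches $J$, the function $g_J$ has bounded variation. The cells of $\mathcal P_{k-1}$ are disjoint intervals, so the *sum* of the coefficients $\Lambda$ over the cells of $\mathcal P_k$ is bounded independently of $k$. At every level, all but $O(1/\eta)$ cells therefore satisfy Theorem 1.2.4 with $L=\eta$.

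*Intermittent maps.* Let $0<\gamma<1$, with $T(x)=x(1+2^\gamma x^\gamma)$ on $[0,1/2]$ and $T(x)=2x-1$ on $E=(1/2,1]$. The invariant density is bounded below, and it is Lipschitz away from $0$ [LSV]. Hence $g_J$ is Lipschitz on $E$ for both branches $J$. The first return map $T_E$ is uniformly expanding, has full branches, and $|T_E''|/(T_E')^2$ is bounded. Such maps satisfy (8) ([Ry], [Zw]).

Thus $\Lambda(q)\le K'|\tilde P|$ for every interval $\tilde P\subset E$. For all $n$, $m$ and $t$,
$$\mu(N_n\ge m,\ |\hat g_n-q|\ge t)\le22\exp\Big(-\frac{mt^2}{1+K'|\tilde P|}\Big).$$

Assumption 1 fails for these maps. Orbits starting within $cn^{-1/\gamma}$ of $0$ avoid $E$ for $n$ steps, so $\mu(N_n=0)$ decays at most polynomially. Under Assumption 1 it would decay exponentially, by [M, Corollary 1.1.3].

## 1.4 Chains with complete connections and summable continuity rates

Let $X_j=(\omega_j,\omega_{j-1},\dots)$ be the past of a stationary chain on a finite alphabet, with transition kernel $g(\cdot\mid x)$ defined for every past $x$. Let $\gamma_j$ be the supremum of the total variation distance between $g(\cdot\mid x)$ and $g(\cdot\mid x')$, over pasts that share their $j$ most recent symbols.

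Let $\tilde P$ be a cylinder of length $k$ and positive probability. Let $P$ be its extension by a new symbol $\alpha$, with conditional probability $q\in(0,1)$.

**Theorem 1.4.1** *If $\Gamma=\prod_{j\ge0}(1-\gamma_j)>0$, then*
$$\Lambda(q)\le L_k:=\frac1\Gamma\Big(k\gamma_k+\sum_{j\ge k}\gamma_j\Big),$$
*and $L_k\to0$. Theorem 1.2.4 and Corollary 1.2.5 thus hold with $L=L_k$ for all such cylinders.*

*Proof.* Let $\mathcal L$ be the transition operator of $(X_j)$ and $f=\mathbf 1_{\tilde P}\,(g(\alpha\mid\cdot)-q)$. This function has mean zero, and its values lie in an interval of length $\gamma_k$. If $x,x'$ share $j$ recent symbols, then $|f(x)-f(x')|\le\gamma_{\max(j,k)}$.

We use the coupling of [BFG]. Run two copies from $x$ and $x'$, and couple each new symbol maximally. The length of the current run of agreements moves from $j$ to $j+1$ with conditional probability at least $1-\gamma_j$, and otherwise falls to $0$. From any value it increases forever with probability at least $\Gamma$. Each value is thus visited at most $1/\Gamma$ times on average, and
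$$\sum_{n\ge0}|\mathcal L^nf(x)-\mathcal L^nf(x')|\le\frac1\Gamma\sum_{j\ge0}\gamma_{\max(j,k)}=L_k .$$

Integrating $x'$ against the stationary law shows that $H=\sum_n\mathcal L^nf$ converges boundedly. It has oscillation at most $L_k$ and satisfies $H=f+\mathcal LH$. So $S_n+H(X_n)$ is a martingale and $\Lambda(q)\le L_k$. Finally, $(\gamma_j)$ is nonincreasing and summable, so $L_k\to0$. ∎

Theorem 1.3.3 of [M] allows forbidden transitions, but requires $\sum_jj\gamma_j<\infty$ for rates defined by ratios. Its exponent, like that of [GL], is at best of order $np^2t^2$. In Theorem 1.4.1 the sample size is the number of visits, whose mean is $np$. For $q$ bounded away from $0$ and $1$, the exponent per visit tends to that of independent trials as $k\to\infty$.
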